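\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On the Hausdorff error under standardness:\\ exact calibration up to dimension four, and not beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In set estimation and topological data analysis, the standardness constant serves mainly to bound the Hausdorff distance between a sample and its unknown support. We ask whether the distribution of that distance can itself be estimated from the sample. For standard measures with a bounded density on $\R^d$, we prove that this is possible if and only if $d\le4$. In these dimensions we construct an estimator of the distribution function that is almost surely consistent in the uniform norm. It gives Devroye--Wise confidence sets with asymptotically exact level, without any smoothness of the support or the density and without knowledge of any constant. The same estimator works in every dimension under a weak cone condition. For $d\ge5$ we show that, under standardness alone, no statistic can be guaranteed to fall between two prescribed quantiles of the distance. This remains true for uniform samples with known standardness parameters.
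\end{abstract}

\section{Introduction}

A basic task in set estimation is to say how far a random sample is from the set that generated it. Let $\aleph_n=\{X_1,\dots,X_n\}$ be an i.i.d.\ sample from a probability measure $\nu$ with compact support $S\subset\R^d$, and put
\[
R_n=d_H(\aleph_n,S)=\max_{x\in S}\min_i|x-X_i|,\qquad F_n(r)=\PP(R_n\le r).
\]
The Devroye--Wise estimator $\bigcup_i\B(X_i,r)$ of \cite{dw} contains $S$ with probability $F_n(r)$. The quantiles of $F_n$ are therefore the ideal radii for a confidence set for $S$. They also yield confidence sets for persistence diagrams \cite{fasy}.

The usual way to control $F_n$ is to assume that $\nu$ is \emph{standard}: for some $\delta>0$, every sufficiently small ball centred in $S$ has probability at least $\delta$ times its volume. Cholaquidis, Moreno and Pateiro-L\'opez \cite{cmp} study the estimation of the supremum $\Upsilon$ of such $\delta$, with the choice of the radius as a main motivation. But even the true value of $\Upsilon$ gives only an upper bound on the radius. For a uniform sample on a triangle of unit area, $n\pi R_n^2/\log n\to1$ \cite{pen}, while $\Upsilon$ is the smallest angle divided by $2\pi$. The radius $[2\log n/(n\pi\Upsilon)]^{1/2}$ that comes from \cite{crc} is thus too large by a factor that is unbounded over triangles.

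We consider the problem of estimating $F_n$ directly, in the uniform norm. For standard measures with a bounded density, the answer depends on the dimension.
\begin{itemize}
\item If $d\le4$, a single estimator satisfies $\sup_r|\hat F_n(r)-F_n(r)|\to0$ a.s.\ for every such measure (Theorem \ref{th:main}). Its quantiles give confidence sets for $S$ with asymptotically exact level.
\item If $d\ge5$, no consistent estimator exists, even for uniform distributions (Theorem \ref{th:neg}). Consistency is restored in all dimensions by a weak cone condition, which holds on Lipschitz and John domains when the density is bounded below.
\end{itemize}

The following heuristic explains the threshold. Write $L=\log n$. The relevant radii $r$ are of order $(L/n)^{1/d}$, and $F_n$ may change appreciably when $r$ changes by $r/L$. So details of $S$ of size $r/L$ matter, although each contains an observation with probability only about $L^{1-d}$. A sphere of radius $r$ that just encloses a piece of $S$ can graze about $L^{(d-1)/2}$ cells of that size. Detecting whether one of $N$ cells is occupied requires a polynomial of degree about $\sqrt N$ in their masses. By pooling many locations, the sample can estimate polynomials of degree up to about $L/\log L$. Finally, $L^{(d-1)/4}=o(L/\log L)$ exactly when $d\le4$.

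Section \ref{sec:back} fixes notation and reviews earlier work. Section \ref{sec:model} describes the model and two geometric facts on which the estimator rests. Section \ref{sec:est} contains the estimator and its consistency, and Section \ref{sec:neg} the impossibility result. Section \ref{sec:conc} discusses limitations. The proofs are collected in two appendices.

\section{Background and related work}\label{sec:back}

\subsection{Some notation}

We write $\mu$ for Lebesgue measure and $\omega_d$ for the volume of the unit ball. Closed balls and parallel sets are $\B(x,r)$ and $\B(A,r)=\{x:\dist(x,A)\le r\}$, with $\dist(x,\emptyset)=\infty$. The $j$-dimensional volume of the parallelepiped spanned by $w_1,\dots,w_j$ is $|w_1\wedge\dots\wedge w_j|$. We write $\E[Z;A]$ for $\E[Z\mathbb I_A]$. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the parameter $K$ of Definition \ref{def:class}.

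An event concerning a finite point set is \emph{decreasing} if it is preserved when points are deleted. For a Poisson process $\eta$ with finite diffuse intensity measure $\Theta$, the Mecke formula \cite[Chapter 4]{lp} states that
\begin{equation}\label{mecke}
\E\sum_{y_1,\dots,y_m\in\eta}^{\ne}g(\eta\setminus\{y_1,\dots,y_m\};y_1,\dots,y_m)=\int\E g(\eta;y)\,\Theta^m(dy).
\end{equation}
The sum runs over ordered tuples of distinct points, and $g$ is non-negative or integrable.

\subsection{The Hausdorff error in set estimation}

Under standardness, $R_n$ is at most of order $(\log n/n)^{1/d}$ \cite{crc}. Bounds in metric spaces appear in \cite{cglm,rs}, and a general concentration inequality for covering times in \cite{aldous}. Limit laws for uniform samples go back to Hall \cite{hall} and Janson \cite{janson}. Penrose \cite{pen} obtained them for smooth domains, polygons and polyhedra, and Penrose and Yang \cite{py} for manifolds with boundary. Both the normalization and the form of the limit depend on the geometry of $\partial S$. For H\"older densities, \cite{acf} gives the limit law of a density-weighted maximal spacing.

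The confidence regions of \cite{cglm} require known standardness parameters. Fasy et al.\ \cite{fasy} give data-driven regions, by subsampling or by plugging estimates into a tail bound. These regions are conservative, and they assume a manifold without boundary and smooth ball probabilities. The recent bounds of \cite{lou} are also conservative and concern uniform samples on locally homogeneous supports. The data-driven radii of \cite{bcj} target the mass left uncovered, and not the event that all of $S$ is covered. We know of no earlier consistent estimator of $F_n$ for a rough support and a merely measurable density, and of no earlier impossibility result. Our approach does not use a limit law.

\subsection{Ideas taken from elsewhere}

Unbiased estimation of an approximating polynomial or power series, and lower bounds by moment matching, come from work on unseen species \cite{osw,wy}. Standardness plays the role that the minimum-mass assumption plays in \cite{wy}. Lemma \ref{lem:tree} is a polynomial version of the electrical-network method of Belovs \cite{belovs}, which Montanaro \cite{mont} applied to search trees. Lemma \ref{lem:dual} is a variant of \v Spalek's dual polynomial for the OR function \cite{spalek}. Both lemmas are proved here. The proof of Proposition \ref{prop:contact} uses Kneser's inequality for parallel sets \cite{kneser} and Minty's parametrization of monotone sets \cite{minty}.

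\section{The distribution of the Hausdorff error}\label{sec:model}

\begin{definition}\label{def:class}
For $K\ge1$, let $\mathcal P_d(K)$ be the class of probability measures $\nu$ on $\R^d$ with support $S\subset\B(0,K)$ and density at most $K$, such that
\[
\nu(\B(x,\eps))\ge\eps^d/K\qquad\text{for all }x\in S,\ 0<\eps\le1.
\]
\end{definition}

Every compactly supported standard measure with a bounded density belongs to some $\mathcal P_d(K)$. The limit required in hypothesis (H1) of \cite{cmp} need not exist. In high dimensions we use one further condition.

\medskip
\noindent(H) The density is at least $1/K$ on $S$. For every $x\in S$ and $0<r\le1/K$ there is $z$ with $|z-x|=r$ and $\B(z,r/K)\subset S$.
\medskip

The geometric part of (H) holds, for some $K$, under an interior cone condition. It also holds for the closure of a John domain, such as the Koch snowflake: take $z$ where a John curve from $x$ crosses the sphere $\partial\B(x,r)$.

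Our first result limits how steep $F_n$ can be. It needs no assumption on the shape of $S$.

\begin{lemma}\label{lem:anti}
Let $\nu$ have compact support and density at most $K$, and set $F_0=0$. For $0\le a<b$ and $r\ge0$,
\[
F_n(b)-F_n(a)\le nK\omega_d(b^d-a^d),\qquad 0\le F_{n+1}(r)-F_n(r)\le K\omega_dr^d.
\]
\end{lemma}

The next result is the only place where $d\le4$ is used. It says that when random balls cover a set, the part that is only barely covered is small. Throughout, $\gamma=1/56$.

\begin{proposition}\label{prop:contact}
Let $d\le4$, let $Q$ be a cube of side $M\ge1$, and let $\Sigma\subset Q$ be compact. Let $\eta$ be a Poisson process on $Q$ with intensity function at most $\lambda$, and let $\mathcal D$ be a decreasing event. If $\lambda\ge\lambda_0(d)$ and $\lambda^{-1-\gamma}\le s\le1/10$, then
\[
\E\Big[\mu\{x\in\Sigma:\dist(x,\eta)\ge1-s\};\ \mathcal D\cap\{\Sigma\subset\B(\eta,1+s)\}\Big]\le CM^d\lambda^{2-\gamma}s^d\,\PP(\mathcal D).
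\]
\end{proposition}

The essential point is that the exponent of $\lambda$ is smaller than $2$.

\section{Estimation of the distribution}\label{sec:est}

Put $\kappa=\gamma/(5(d+4))$. The estimator $\hat F_n$, defined in \eqref{Fhat} below, depends only on the sample and on $d$.

\begin{theorem}\label{th:main}
Let $\nu\in\mathcal P_d(K)$, and assume that $d\le4$ or that \textnormal{(H)} holds. There are $C$ and $n_0$, depending only on $d$ and $K$, such that for $n\ge n_0$,
\[
\PP\Big(\sup_{r\ge0}|\hat F_n(r)-F_n(r)|>C(\log n)^{-\kappa}\Big)\le n^{-2}.
\]
In particular, $\sup_r|\hat F_n(r)-F_n(r)|\to0$ a.s.
\end{theorem}

\begin{corollary}\label{cor:conf}
Let $\hat r_n(\alpha)=\min\{r\ge0:\hat F_n(r)\ge1-\alpha\}$. Under the hypotheses of Theorem \ref{th:main}, for $n\ge n_0$ and every $\alpha\in(0,1)$,
\[
\Big|\PP\Big(S\subset\bigcup_{i=1}^n\B(X_i,\hat r_n(\alpha))\Big)-(1-\alpha)\Big|\le C(\log n)^{-\kappa}.
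\]
Moreover, $F_n(\hat r_n(\alpha))\to1-\alpha$ a.s.
\end{corollary}

\begin{remark}
The level is attained uniformly over the class, and the sample is not split. By stability of persistence diagrams (see \cite{fasy}), $\hat r_n(\alpha)$ is also a bottleneck confidence radius of asymptotic level at least $1-\alpha$.
\end{remark}

The construction has two stages. We first approximate the event that a small cube contains an uncovered point of $S$ by a polynomial in $\nu$ of degree $o(\log n)$. We then modify this polynomial so that its mean has an unbiased estimator with very small variance.

\subsection{A polynomial that searches a tree}

Let $\mathcal T$ be a finite tree with root $o$, in which some vertices other than $o$ are \emph{marked}. Let $\Delta$ be the larger of $1$ and the maximal degree, and let $v^-$ be the parent of $v$. Fix $m_0\ge1$ and an integer $k\ge1$. Give the real functions on $\mathcal T$ the inner product
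\[
\ip gh=m_0g(o)h(o)+\sum_{v\ne o}g(v)h(v),
\]
and let $e=m_0^{-1/2}\mathbb I_{\{o\}}$. For weights $\xi=(\xi_v)_{v\ne o}$, define self-adjoint operators $H_0,H_1$ by
\[
\ip g{H_0g}=\sum_{v\ne o}\xi_v(g(v)-g(v^-))^2,\qquad
\ip g{H_1g}=\ip g{H_0g}+\sum_{v\text{ marked}}\xi_vg(v)^2.
\]
Let $p$ be the polynomial of degree $k-1$ with $p(\sin^2\varphi)=\sin^2(k\varphi)/(k\sin\varphi)^2$, and set
\[
P_{\mathcal T}(\xi)=\Big\langle e,\Big[p\Big(\frac{H_0}{3\Delta}\Big)-p\Big(\frac{H_1}{3\Delta}\Big)\Big]e\Big\rangle^2.
\]

\begin{lemma}\label{lem:tree}
The function $P_{\mathcal T}$ is a polynomial of degree at most $2k$. It vanishes whenever all marked vertices have weight zero. If all weights lie in $[0,1]$, then $0\le P_{\mathcal T}\le1$. Suppose also that at most $N$ weights are non-zero, and that a path of $h$ edges joins $o$ to a marked vertex with all its weights at least $\beta>0$. Then
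\[
1-P_{\mathcal T}(\xi)\le\frac{2N}{m_0}+\frac{6\Delta m_0(h+1)}{\beta k^2}.
\]
\end{lemma}

\subsection{The estimator}

For $n\ge3$ put $L=\log n$, $a_n=(L/n)^{1/d}$, and
\begin{gather*}
M=\lceil L^\kappa\rceil+6,\qquad I=\lceil\log_2(LM)\rceil,\qquad T=M^{d+3}L^{2-\gamma},\qquad m_0=MT,\\
k=\lceil M^{d+4}L^{1-\gamma/2}\rceil,\qquad\theta=L^{-\gamma/4},\qquad\ell=\lceil\theta L/\sqrt{\log L}\rceil.
\end{gather*}

\noindent\emph{Tiles and cells.} Fix $r>0$ and $j\in\{1,\dots,M\}$. The $j$th tiling consists of the cubes
\[
Q=jr(1,\dots,1)+Mr\big(z+[0,1)^d\big),\qquad z\in\mathbb Z^d.
\]
Let $Q'$ and $Q''$ be the closed cubes concentric with $Q$, of sides $(M-4)r$ and $(M-6)r$. For $0\le i\le I$, divide $Q''$ into closed cubes of side $2^{-i}r/(100d)$, called \emph{cells of level $i$}. Their diameter is $s_ir$, where $s_i=2^{-i}/(100\sqrt d)$. To a cell $v$ of level $i$ with centre $c_v$ attach
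\[
B_v=\B(c_v,s_ir)\subset Q',\qquad\xi_v=\frac{\nu(B_v)}{M\mu(B_v)}.
\]

\noindent\emph{The polynomial.} Let $\eta\subset Q$ be finite. Call a cell $v$ of level $i$ \emph{active} if $\dist(c_v,\eta)>(1-s_i)r$, and \emph{marked} if $\dist(c_v,\eta)>(1+s_i)r$. The dyadic parent of an active cell is active. So the active cells of levels $0,\dots,i$ form a tree $\mathcal T_i$, once a root is joined to those of level $0$. Set
\[
P_Q(\eta)=1-\prod_{i=0}^I\big(1-P_{\mathcal T_i}(\xi)\big).
\]

\noindent\emph{Variance reduction.} Partition $Q$ into half-open cubes of side $r/(100d)$. Let $V(\eta)$ be the union of those that contain no point of $\eta$. Note that $B_v\subset V(\eta)$ for every active $v$. Define
\[
q(u)=e^{-\theta u}\sum_{m\ge\ell}\frac{(\theta u)^m}{m!},\qquad\Phi_Q(\eta)=P_Q(\eta)\,q\big(n\nu(V(\eta))\big).
\]
At the relevant radii, the factor $q$ is close to $1$ when a point of $S\cap Q''$ is uncovered. But $q$ vanishes to order $\ell$ at zero. This makes the estimator rely on the many balls that are nearly empty, in place of the few that are empty.

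\medskip
\noindent\emph{Unbiased estimation.} Expand $\Phi_Q(\eta)$ as a series of monomials $\prod_{i=1}^mn\nu(A_i)$, where each $A_i$ is $V(\eta)$ or the ball $B_v$ of an active cell. In the terms of degree $m$, replace the $i$th factor $n\nu(A_i)$ by $\mathbb I_{A_i}(y_i)$, and call the result $\phi_m(\eta;y_1,\dots,y_m)$. This function does not depend on $\nu$. Put
\[
\hat\Phi_Q(\eta)=\sum_{m\ge1}\ \sum_{y_1,\dots,y_m\in\eta}^{\ne}\phi_m(\eta\setminus\{y_1,\dots,y_m\};y_1,\dots,y_m),\qquad
\hat\Lambda_j(r)=\sum_Q\hat\Phi_Q(\aleph_n\cap Q).
\]
Both sums have finitely many non-zero terms. Let $\mathcal R$ be the set of multiples of $a_n/(LM)$ in $(0,Ma_n]$, and define
\begin{equation}\label{Fhat}
\hat F_n(r)=\min\Big(\{1\}\cup\big\{e^{-\hat\Lambda_j(r')}:r'\in\mathcal R,\ r'>r,\ 1\le j\le M\big\}\Big).
\end{equation}
This function is non-decreasing and right-continuous.

For the analysis, replace $\aleph_n$ by a Poisson process $\eta$ with intensity measure $n\nu$, keeping all parameters unchanged. Write
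\[
\tilde F_n(r)=\PP(S\subset\B(\eta,r)),\qquad\Lambda_j(r)=\sum_Q\E\Phi_Q(\eta\cap Q).
\]
Call $r$ \emph{admissible} if $r\le Ma_n$ and $\tilde F_n(r)\ge1/M$. The next two results hold under the hypotheses of Theorem \ref{th:main}, for $n\ge n_0(d,K)$.

\begin{proposition}\label{prop:bias}
For every admissible $r$, $\ \big|\min_je^{-\Lambda_j(r)}-\tilde F_n(r)\big|\le C/M$.
\end{proposition}

\begin{proposition}\label{prop:var}
For every admissible $r$ and every $j$, the statistic $\hat\Lambda_j(r)$ computed from $\eta$ satisfies
\[
\PP\big(|\hat\Lambda_j(r)-\Lambda_j(r)|>1/M\big)\le n^{-4}.
\]
\end{proposition}

\section{Non-estimability}\label{sec:neg}

From dimension five on, condition (H) cannot be removed, whichever estimator is used.

\begin{theorem}\label{th:neg}
Let $d\ge5$. There is $K=K(d)$ with the following property. For every $\alpha\in(0,1/2)$ and every sequence of statistics $\hat r_n=\hat r_n(X_1,\dots,X_n)$, there is a compact set $S\subset\R^d$ whose uniform distribution belongs to $\mathcal P_d(K)$ and satisfies
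\[
\limsup_{n\to\infty}\PP\big(F_n(\hat r_n)\notin[\alpha,1-\alpha]\big)\ge\frac12.
\]
Consequently, no estimator satisfies $\sup_r|\hat F_n(r)-F_n(r)|\to0$ in probability for all uniform distributions in $\mathcal P_d(K)$.
\end{theorem}

The set $S$ does not depend on $n$. The obstruction differs from the undecidability of standardness considered in \cite{cmp}, since here standardness is granted, with known parameters. The proof places tiny bumps on the support according to one of the following two laws.

\begin{lemma}\label{lem:dual}
Let $m\ge1$ and $A\ge2$ be integers, and let $N=Am^2$. There are probability measures $\pi_0,\pi_1$ on $\{0,1\}^N$ that have the same marginal on every set of at most $m$ coordinates and satisfy
\[
\pi_0(\{\mathbf0\})\ge1-C/A,\qquad\pi_1(\{\mathbf0\})=0.
\]
\end{lemma}

\section{Concluding remarks}\label{sec:conc}

For bounded densities, standardness is enough to calibrate the Devroye--Wise estimator precisely in dimensions one to four. The calibration does not pass through the standardness constant.

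These results settle what is statistically possible, but they do not provide a practical procedure. The exponent $\kappa$ is very small and is not claimed to be optimal, and we make no claim about $\hat F_n$ at realistic sample sizes. Theorem \ref{th:neg} concerns the estimation of $F_n$ and its quantiles, and it does not rule out conservative confidence sets. Its supports have infinitely many components, and we do not know whether connected examples exist. Lower-dimensional supports are not treated.

\appendix

\section{Proofs of the results in Sections \ref{sec:model} and \ref{sec:est}}

\begin{proof}[Proof of Lemma \ref{lem:anti}]
The function $R(z_1,\dots,z_n)=\max_{x\in S}\min_i|x-z_i|$ is Lipschitz. Take a point of differentiability with $R>0$, and a maximizer $x$. Moving every $z_i$ away from $x$ at unit speed increases $R$ at rate at least one. Hence $\sum_i|\nabla_iR|\ge1$. By symmetry,
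\[
F_n(b)-F_n(a)\le nK\,\E\int_{\{a<g\le b\}}|\nabla g(z)|\,dz,\qquad g(z)=R(z,X_2,\dots,X_n).
\]
By the coarea formula, the integral equals $\int_a^b\operatorname{Per}\{g\le u\}\,du$. The set $\{g\le u\}$ is the intersection of the balls $\B(x,u)$ over $x\in S\setminus\B(\{X_2,\dots,X_n\},u)$. It is therefore either $\R^d$ or a convex subset of a ball of radius $u$. Its perimeter is at most $d\omega_du^{d-1}$, which proves the first inequality.

If $R_n>r\ge R_{n+1}$, then $X_{n+1}$ lies within distance $r$ of a point of $S$ farthest from $\aleph_n$. This proves the second.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:contact}]
Let
\[
G=\{x:1-s\le\dist(x,\eta)\le1+s\},\qquad\mathbb A=\{w:1-s\le|w|\le1+s\}.
\]
A \emph{contact} of $x\in G$ is a vector $w=x-z$ with $z\in\eta$ and $|w|\le1+s$. All contacts lie in $\mathbb A$. On the event $\mathcal C=\{\Sigma\subset\B(\eta,1+s)\}$, the set to be measured is $\Sigma\cap G$.

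We may assume $\PP(\mathcal D)>0$, and we write $\E'$ for expectation given $\mathcal D$. Since $\mathcal D$ is decreasing, \eqref{mecke} gives, for $g\ge0$,
\begin{equation}\label{mecke2}
\E'\sum_{z_1,\dots,z_j\in\eta}^{\ne}g(\eta\setminus\{z_1,\dots,z_j\};z)\le\lambda^j\,\E'\int g(\eta;z)\,dz.
\end{equation}

\medskip\noindent\emph{Step 1: a first bound.}
Contracting each Voronoi cell of $\eta$ towards its nucleus shows that $\mu(\B(\eta,a))\ge(a/b)^d\mu(\B(\eta,b))$ for $a<b$. Thus
\begin{equation}\label{kneser}
\mu\{a\le\dist(\cdot,\eta)\le b\}\le CM^d(b-a),\qquad 1/8\le a<b\le2.
\end{equation}
In particular $\mu(G)\le CM^ds$. This proves the proposition if $d\le2$ or $s\ge\lambda^{-1/2}$. From now on, $d\in\{3,4\}$ and $s<\lambda^{-1/2}$.

\medskip\noindent\emph{Step 2: transversal contacts.}
We claim that, for every $\eta$ and $0<\sigma\le1$,
\begin{align}
\mu\{x\in G:\ |w_1\wedge w_2|\ge\sigma\text{ for some contacts of }x\}&\le CM^ds^2\sigma^{-2},\label{two}\\
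\mu\{x\in G:\ |w_1\wedge w_2\wedge w_3|\ge\sigma\text{ for some contacts of }x\}&\le CM^4s^3\sigma^{-9}\quad(d=4).\label{three}
\end{align}
By Step 1 we may assume $\sigma\ge\sqrt s$. Let $w,w'$ be contacts of $x,x'\in G$, and put $v=x'-x$. The inequalities $|v+w|\ge1-s$ and $|w'-v|\ge1-s$ give
\begin{equation}\label{mono}
\ip vw\ge-2s-|v|^2/2,\qquad\ip v{w'}\le2s+|v|^2/2.
\end{equation}
In terms of the midpoints $y=x-w/2$ and $y'=x'-w'/2$, these imply
\[
|w'-w|^2\le4|y'-y|^2+16s.
\]
All midpoints satisfy $|\dist(y,\eta)-1/2|\le2s$. By \eqref{kneser} and a packing argument, they are covered by $CM^d\sigma^{1-d}$ balls of radius $\sigma$. Hence the pairs $(x,w)$ split into $CM^d\sigma^{1-d}$ classes of diameter at most $C\sigma$.

By dyadic summation, it suffices in \eqref{two} to treat $\sigma\le|w_1\wedge w_2|\le2\sigma$. Then $w_2$ is within $C\sigma$ of $w_1$ or $-w_1$. So the tuples $(x,w_1,w_2)$ split into $CM^d\sigma^{1-d}$ classes of diameter at most $c_0\sigma$, where $c_0$ is a small constant. In \eqref{three}, each of $w_2,w_3$ contributes a factor $C\sigma^{-3}$, giving $CM^4\sigma^{-9}$ classes of that diameter.

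Fix a class of tuples $(x,w_1,\dots,w_j)$, with $j=2$ or $3$, and a member $(\bar x,\bar w_1,\dots,\bar w_j)$. If $x,x'$ occur in the class and $v=x'-x$, then \eqref{mono} gives
\[
|\ip v{\bar w_i}|\le2s+2c_0\sigma|v|.
\]
If $v$ lies in the span of the $\bar w_i$, then also $\sigma|v|\le C\max_i|\ip v{\bar w_i}|$. For $c_0$ small, this forces $\max_i|\ip v{\bar w_i}|\le4s$. Every section of the set of such $x$ parallel to the span therefore has $j$-volume at most $Cs^j/\sigma$. By Fubini's theorem, the class contributes volume at most $Cs^j\sigma^{d-j-1}$. Multiplying by the number of classes proves \eqref{two} and \eqref{three}.

\medskip\noindent\emph{Step 3: points with at least $d-1$ contacts.}
Let $G_+$ be the set of these points. Ties below are broken lexicographically.

Suppose $d=3$, and let $x\in G_+$ lie outside the set in \eqref{two}. Let $w_1$ be its shortest contact and $x-z$ another contact. After deleting $z$, the point $x$ is still in $G$, with the same shortest contact. Also $x-z$ lies in $\{w\in\mathbb A:|w\wedge w_1|\le\sigma\}$, which has volume at most $Cs\sigma^2$. By \eqref{mecke2}, with $\sigma=\lambda^{-1/4}$,
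\[
\E'\mu(G_+)\le CM^3(s^2\sigma^{-2}+\lambda s^2\sigma^2)\le CM^3\lambda^{1/2}s^2\le CM^3\lambda^{2-\gamma}s^3.
\]

Suppose $d=4$. For $x\in G$ with at least two contacts, let $(w_1,w_2)$ be the pair that maximizes $|w_1\wedge w_2|$, and let $\psi(x)$ be the maximum. If $w_3=x-z$ is a third contact, deleting $z$ leaves $x$ in $G$ with the same pair. There are three cases.
\begin{itemize}
\item $\psi(x)\le\sigma$. Then $|w_3\wedge w_1|\le\psi(x)$, which confines $w_3$ to a set of volume at most $Cs\psi(x)^3$.
\item $\psi(x)>\sigma$ and $w_3$ is within $\sigma^2$ of the span of $w_1,w_2$. This confines $w_3$ to a set of volume at most $Cs\sigma^4$.
\item Otherwise $|w_1\wedge w_2\wedge w_3|\ge\sigma^3$.
\end{itemize}
By \eqref{two} and dyadic summation, $\int_{\{\psi\le\sigma\}}\psi^3\,d\mu\le CM^4s^2\sigma$. Apply \eqref{mecke2} in the first two cases and \eqref{three} in the third. With $\sigma=\lambda^{-1/28}$,
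\[
\E'\mu(G_+)\le CM^4s^3(\lambda\sigma+\lambda\sigma^2+\sigma^{-27})\le CM^4\lambda^{1-2\gamma}s^3\le CM^4\lambda^{2-\gamma}s^4.
\]

\medskip\noindent\emph{Step 4: exposed contacts.}
Put $t=8\lambda^\gamma s\le1$, and define
\[
\Pi(w)=\{u:|u|\le\sqrt t,\ |\ip uw|\le t\},\qquad W(\eta)=\Sigma\setminus\B(\eta,1+s).
\]
Call a contact $w=x-z$ \emph{exposed} if $W(\eta\setminus\{z\})$ meets $x+\Pi(w)$. If $x\in\Sigma\cap G$ has only one contact, it is exposed, because $x\in W(\eta\setminus\{z\})$. On $\mathcal C$ we also have $W(\eta\setminus\{z\})\subset\B(z,1+s)$.

For a fixed set $W$ and $w\in\mathbb A$, let $E$ be the set of $x$ such that $W$ meets $x+\Pi(w)$ and $W\subset\B(x-w,1+s)$. Take $x,x'\in E$ and $v=x'-x$. Choose $u,u'\in\Pi(w)$ with $x+u,\,x'+u'\in W$. Then $|v+u'+w|$ and $|u-v+w|$ are at most $1+s$, so
\[
|v+u'|^2+2\ip vw\le3t,\qquad|u-v|^2-2\ip vw\le3t.
\]
Hence $|\ip vw|\le2t$ and $|v|\le4\sqrt t$, and $\mu(E)\le Ct^{(d+1)/2}$. Applying \eqref{mecke2} and changing variables from $(x,z)$ to $(x,w)$,
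\[
\E'\big[\mu\{x\in G\text{ with an exposed contact}\};\mathcal C\big]\le C\lambda st^{(d+1)/2}\le C\lambda^{3/2+3\gamma}s^d.
\]
Together with Step 3, this completes the proof for $d=3$.

\medskip\noindent\emph{Step 5: two contacts, neither exposed.}
Let $d=4$. It remains to treat points $x\in\Sigma\cap G$ with exactly two contacts $w_i=x-z_i$, neither exposed. Write $W=W(\eta\setminus\{z_1,z_2\})$ and $B_i(x)=\B(x-w_i,1+s)$. On $\mathcal C$,
\begin{equation}\label{ridge}
\begin{gathered}
x\in W\subset B_1(x)\cup B_2(x),\\
W\cap(x+\Pi(w_1))\subset B_2(x),\qquad W\cap(x+\Pi(w_2))\subset B_1(x).
\end{gathered}
\end{equation}
Fix $W,w_1,w_2$, and let $E$ now be the set of $x$ satisfying \eqref{ridge}. Its diameter is at most $3$.

Suppose that $x,x'\in E$ and that $v=x'-x$ satisfies $|\ip v{w_1-w_2}|\le t/2$. By the first line of \eqref{ridge}, there are $i,i'\in\{1,2\}$ with
\begin{equation}\label{lens}
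|v|^2+2\ip v{w_i}\le4s,\qquad|v|^2-2\ip v{w_{i'}}\le4s.
\end{equation}
Adding them gives $|v|^2\le4s+t/2\le t$. They also give $\ip v{w_i}\le2s$ and $\ip v{w_{i'}}\ge-2s$, so both $|\ip v{w_1}|$ and $|\ip v{w_2}|$ are at most $2s+t/2\le t$. Thus $\pm v\in\Pi(w_1)\cap\Pi(w_2)$. The second line of \eqref{ridge} now shows that \eqref{lens} holds for all $i,i'$. Therefore
\[
|v|\le2\sqrt s,\qquad|\ip v{w_1}|\le2s,\qquad|\ip v{w_2}|\le2s.
\]
So $E$ has volume at most $Cs^3/|w_1\wedge w_2|$ in each slab $\{a\le\ip x{w_1-w_2}\le a+t/2\}$. It is covered by $C/t$ such slabs. Moreover,
\[
\iint_{\mathbb A^2}|w_1\wedge w_2|^{-1}dw_1\,dw_2\le Cs^2.
\]
By \eqref{mecke2} with $j=2$, these points contribute at most $C\lambda^2s^5/t\le C\lambda^{2-\gamma}s^4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
The operators are linear in $\xi$, and they coincide when the marked weights vanish. This proves the first two assertions.

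For weights in $[0,1]$ we have $0\le H_0\le H_1\le3\Delta$. On $[0,1]$ we have $0\le p\le1$ and $up(u)\le k^{-2}$, and $p(0)=1$. So $A_i=\ip e{p(H_i/(3\Delta))e}$ lies in $[0,1]$, and so does $P_{\mathcal T}=(A_0-A_1)^2$.

The indicator of the set of vertices joined to $o$ through non-zero weights, including $o$, lies in $\ker H_0$. Projecting $e$ onto it gives
\[
A_0\ge m_0/(m_0+N)\ge1-N/m_0.
\]
The Cauchy--Schwarz inequality along the given path yields $g(o)^2\le(h+1)\beta^{-1}\ip g{H_1g}$ for every $g$. Taking $g=p(H_1/(3\Delta))e$, we obtain
\[
A_1^2=m_0g(o)^2\le\frac{m_0(h+1)}\beta\ip g{H_1g}\le\frac{3\Delta m_0(h+1)}{\beta k^2}A_1.
\]
The result follows from $1-(A_0-A_1)^2\le2(1-A_0+A_1)$.
\end{proof}

\medskip\noindent\emph{Preliminaries for the remaining proofs.}
We take $n$ large; in particular $M\ge K$, so that all $\xi_v$ lie in $[0,1]$. There are constants $c_1,c_2>0$ with
\begin{equation}\label{range}
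\tilde F_n(c_1a_n)\le1/n,\qquad\tilde F_n(c_2a_n)\ge1-1/n.
\end{equation}
Indeed, there are at least $cr^{-d}$ disjoint balls of radius $r$ centred in $S$. For $r=c_1a_n$ with $c_1$ small, they are independently empty, each with probability at least $n^{-1/2}$. In the other direction, an $r/2$-net of $S$ gives $1-\tilde F_n(r)\le Cr^{-d}\exp(-n(r/2)^d/K)$. In particular, every admissible $r$ is at least $c_1a_n$.

Averaging Lemma \ref{lem:anti} over a Poisson sample size gives
\begin{equation}\label{poisanti}
\tilde F_n(b)-\tilde F_n(a)\le nK\omega_d(b^d-a^d),\qquad|\tilde F_n(r)-F_n(r)|\le K\omega_dr^d\sqrt n.
\end{equation}

Fix an admissible $r$ and a tiling. Let $\mathcal D_Q$ be the event that $S\cap Q'\not\subset\B(\eta,r)$, and let $p_Q=\PP(\mathcal D_Q)$. This event is decreasing and depends only on $\eta\cap Q$. Hence $\tilde F_n(r)\le\prod_Q(1-p_Q)$. Using also an $r/2$-net of $S\cap Q'$, we get
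\begin{equation}\label{pq}
\sum_Qp_Q\le-\log\tilde F_n(r)\le\log M,\qquad\max_Qp_Q\le n^{-c}.
\end{equation}
If $v$ is marked, then $B_v$ misses $\B(\eta,r)$. So outside $\mathcal D_Q$ all marked weights vanish. By Lemma \ref{lem:tree}, every monomial of $P_Q$ contains a marked weight, and
\begin{equation}\label{onesided}
0\le\Phi_Q\le\mathbb I_{\mathcal D_Q}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:bias}]
By \eqref{pq} and \eqref{onesided}, $e^{-\Lambda_j(r)}\ge\tilde F_n(r)$ for every $j$. For the opposite bound we may assume $r\le c_2a_n$, by \eqref{range}.

Let $g(x)=\min\{\dist(x,\eta),2r\}$. On $Q'$ this function depends only on $\eta\cap Q$. Let $\mathcal E_Q\subset\mathcal D_Q$ be the event that the maximum of $g$ over $S\cap Q'$ exceeds $(1+2s_I)r$ and is attained at some $x^*\in Q''$. On $\mathcal E_Q$, let $i^*$ be the least $i$ with $g(x^*)>(1+2s_i)r$. Let $N_i$ be the number of active cells of level $i$ with non-zero weight. We claim that
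\begin{equation}\label{size}
\PP\Big(\mathcal E_Q\cap\Big\{\sum_{i\le i^*}N_i>T\Big\}\Big)\le p_Q/M^2.
\end{equation}

\medskip\noindent\emph{Proof of \eqref{size} for $d\le4$.}
Clearly $N_0\le CM^d$. For $1\le i\le i^*$ we have $g\le(1+4s_i)r$ on $S\cap Q'$. So the deterministic set $\Sigma_i=\B(S\cap Q',2s_ir)\subset Q$ is contained in $\B(\eta\cap Q,(1+6s_i)r)$. Every cell counted by $N_i$ lies in $\Sigma_i$, at distance at least $(1-2s_i)r$ from $\eta$.

Rescale by $1/r$ and apply Proposition \ref{prop:contact} with $s=6s_i$, $\lambda=Kc_2^dL$ and $\mathcal D=\mathcal D_Q$. This is allowed because $s_i\ge c/(LM)$ and $\kappa<\gamma$. We obtain
\[
\E[N_i;\mathcal E_Q\cap\{i\le i^*\}]\le CM^dL^{2-\gamma}p_Q.
\]
By Markov's inequality, the left side of \eqref{size} is at most $CIp_Q/M^3\le p_Q/M^2$.

\medskip\noindent\emph{Proof of \eqref{size} under \textnormal{(H)}.}
We first show that, for $x,y\in S$,
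\begin{equation}\label{symdiff}
\nu\big(\B(x,r)\triangle\B(y,r)\big)\ge cr^{d-1}\min\{|x-y|,r\}.
\end{equation}
Rescale so that $r=1$ and $x=0$, and take $z$ from (H). It suffices to bound from below the volume of the symmetric difference inside $\B(z,1/K)$. The unit vectors $u\in\B(z,1/(2K))$ with $|\ip uy|\ge c|y|$ have surface measure at least $c$, for $c$ small. For small $|y|$, the ray through such a $u$ leaves $\B(y,1)$ at distance $1+\ip uy+O(|y|^2)$. Polar integration then gives \eqref{symdiff}. For $|y|$ bounded below, the volume in question is a positive continuous function of $(y,z)$ that is constant for $|y|\ge4$. Compactness completes the proof of \eqref{symdiff}.

Take an $r/L$-net of $S\cap Q'$ with at most $C(ML)^d$ points. For net points $x,y$, we have $e^{-n\nu(\B(x,r))}\le p_Q$, and likewise for $y$. Use the identity $2\nu(A\cup B)=\nu(A)+\nu(B)+\nu(A\triangle B)$ and the upper bound on the density. The probability that $\B(x,r-r/L)$ and $\B(y,r-2s_ir-r/L)$ are both empty is then at most
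\[
p_Q\exp\big(C(1+Ls_i)-cL\min\{|x-y|/r,1\}\big).
\]
Let $h_i=C_0(s_i+L^{-1}\log L)$, with $C_0$ large. By a union bound, the following holds outside an event of probability $p_Q/L$, for every $i$ with $h_i\le1$: any $x,y\in S\cap Q'$ with $g(x)>r$ and $g(y)>(1-2s_i)r$ satisfy $|x-y|\le2h_ir$.

The ball $B_v$ of each cell counted by $N_i$ contains such a point $y$. Taking $x=x^*$ gives $N_i\le C(h_i/s_i)^d\le C(M\log L)^d$. If $h_i>1$, then $s_i\ge c$ and $N_i\le CM^d$. These bounds sum to less than $T$, which proves \eqref{size}.

\medskip\noindent\emph{Conclusion.}
Suppose that $\mathcal E_Q$ holds and $\sum_{i\le i^*}N_i\le T$. A cell of level $i^*$ containing $x^*$ is marked. By standardness at $x^*$, this cell and its ancestors have weights at least $c/M$. Apply Lemma \ref{lem:tree} with $N=T$, $\Delta\le CM^d$ and $h\le I+1$. It gives
\[
1-P_Q\le1-P_{\mathcal T_{i^*}}\le2/M+CI/M^3.
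\]
Also $V(\eta\cap Q)\supset\B(x^*,r/2)$, so $n\nu(V)\ge cL$. Now $q(u)$ is the probability that a Poisson variable of mean $\theta u$ is at least $\ell$, and $\ell=o(\theta L)$. Chebyshev's inequality gives $1-q(n\nu(V))\le C/(\theta L)\le1/M$. Therefore
\[
\E\Phi_Q\ge(1-4/M)\big(\PP(\mathcal E_Q)-p_Q/M^2\big).
\]
Let $\Gamma_j=\prod_Q(1-\PP(\mathcal E_Q))$, the probability that no $\mathcal E_Q$ occurs in the $j$th tiling. By \eqref{pq},
\[
e^{-\Lambda_j(r)}\le e^{1/M}\,\Gamma_j^{\,1-5/M}\le\Gamma_j+C/M.
\]
A maximizer of $g$ over $S$ lies in some $Q''$ for all but at most $6d$ values of $j$. Consequently,
\[
\frac1M\sum_j\Gamma_j\le\tilde F_n((1+2s_I)r)+\frac{6d}M\le\tilde F_n(r)+\frac CM,
\]
by \eqref{poisanti}. Choosing the $j$ with the smallest $\Gamma_j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
The degree of $P_Q$ is at most $D=2k(I+1)$. Since $k\le CL^{1-3\gamma/10}$,
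\begin{equation}\label{budget}
D\log L+M^d=o(\theta L).
\end{equation}
Regard $P_Q$ as a polynomial in the variables $n\nu(B_v)$, each of which is at most $L^C$. The trees have at most $L^C$ vertices, and $n\mu(B_v)\ge L^{-C}$. The absolute values of the coefficients of $p$ sum to at most $C^k$, because $p(u)=(1-\mathsf C_k(1-2u))/(2k^2u)$, where $\mathsf C_k$ is the Chebyshev polynomial. The sum of absolute coefficients is submultiplicative, so for $P_Q$ it is at most $L^{CD}$. Also,
\[
q(u)=\sum_{m\ge\ell}q_mu^m,\qquad|q_m|\le(2\theta)^m/m!.
\]

\medskip\noindent\emph{A uniform bound.}
A tuple contributes to $\hat\Phi_Q$ only if its underlying set $Y$ lies in $V((\eta\cap Q)\setminus Y)$. In that case $Y$ is the intersection of $\eta$ with a union of cubes from the partition defining $V$. There are at most $2^{CM^d}$ such sets.

Fix one, of size $m$. A monomial of $P_Q((\eta\cap Q)\setminus Y)$ with degree $h$ and coefficient $a$ contributes only if $m-h\ge\ell$. Over all orderings of $Y$, it contributes at most
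\[
|a|\,|q_{m-h}|\,m!\le|a|(2\theta)^{m-h}2^mh!\le|a|(4\theta)^\ell(2D)^D.
\]
By \eqref{budget},
\begin{equation}\label{supbound}
|\hat\Phi_Q|\le e^{\theta L}(4\theta)^\ell\le\exp\big(-c\,\theta L\sqrt{\log L}\big).
\end{equation}

\medskip\noindent\emph{A bound in mean.}
Apply \eqref{mecke} with every coefficient replaced by its absolute value. Every monomial vanishes outside $\mathcal D_Q$, so
\[
\E|\hat\Phi_Q|\le e^{\theta L}\,\E\big[e^{2\theta n\nu(V)};\mathcal D_Q\big].
\]
This absolute convergence also justifies $\E\hat\Phi_Q=\E\Phi_Q$.

The random set $V$ has at most $2^{CM^d}$ possible values, and it takes the value $A$ with probability at most $e^{-n\nu(A)}$. At most $n$ tiles meet $S$. Separating the cases $n\nu(V)\le4L$ and $n\nu(V)>4L$, and using \eqref{pq}, we get
\[
\sum_Q\E|\hat\Phi_Q|\le e^{\theta L}\big(e^{8\theta L}\log M+n\,2^{CM^d}e^{-2L}\big)\le e^{10\theta L}.
\]
Together with \eqref{supbound}, this shows that the independent variables $\hat\Phi_Q$ are bounded by $L^{-5}$ and have total variance at most $L^{-5}$. Bernstein's inequality bounds the required probability by $2\exp(-cL^5/M^2)\le n^{-4}$.
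\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
First compute $\hat F_n$ from the Poisson process. By \eqref{range} and \eqref{poisanti}, $\tilde F_n$ increases by at most $C/M$ between consecutive points of $\mathcal R$. Let $r_0$ be the smallest admissible point of $\mathcal R$. Then $\tilde F_n(r_0)\le C/M$.

By Propositions \ref{prop:bias} and \ref{prop:var}, with probability at least $1-n^{-3}$,
\[
\big|\min_je^{-\hat\Lambda_j(r)}-\tilde F_n(r)\big|\le C/M\qquad\text{for all }r\in\mathcal R,\ r\ge r_0.
\]
On this event, \eqref{Fhat} and \eqref{range} give $|\hat F_n-\tilde F_n|\le C/M$ on $[r_0,\infty)$. On $[0,r_0]$ both functions are at most $C/M$, by monotonicity.

Next, $\sup_r|\tilde F_n(r)-F_n(r)|\le C/M$. For $r\le c_2a_n$ this follows from \eqref{poisanti}, and for larger $r$ from \eqref{range} and monotonicity.

Finally, condition on the Poisson process having exactly $n$ points. This event has probability at least $c/\sqrt n$, and given it the process has the law of $\aleph_n$. The failure probability is thus at most $Cn^{-5/2}\le n^{-2}$. Almost sure convergence follows from the Borel--Cantelli lemma.
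\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conf}]
By Lemma \ref{lem:anti}, $F_n$ is continuous, so $U=F_n(R_n)$ is uniform on $[0,1]$. Let $\eps=C(\log n)^{-\kappa}$. On the event $\sup_r|\hat F_n-F_n|\le\eps$ we have $|F_n(\hat r_n(\alpha))-(1-\alpha)|\le\eps$. On the same event,
\[
U<1-\alpha-\eps\ \Longrightarrow\ R_n\le\hat r_n(\alpha)\ \Longrightarrow\ U\le1-\alpha+\eps.
\]
Both assertions now follow from Theorem \ref{th:main}.
\end{proof}

\section{Proofs of the results in Section \ref{sec:neg}}

\begin{proof}[Proof of Lemma \ref{lem:dual}]
For $|j|\le m$ put
\[
c_j=\frac{(-1)^j\binom{2m}{m+j}}{\binom{2m}m(Aj^2-1)}.
\]
If $f$ is a polynomial of degree at most $m$, then $(f(Aj^2)-f(1))/(Aj^2-1)$ is a polynomial in $j$ of degree less than $2m$. Its finite difference of order $2m$ vanishes. Hence the signed measure
\[
\psi=-\sum_{|j|\le m}c_j(\delta_{Aj^2}-\delta_1)
\]
on $\{0,\dots,N\}$ annihilates all such $f$.

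We have $c_0=-1$ and $\sum_{j\ne0}|c_j|\le C/A$. So the positive part of $\psi$ has an atom of mass $1$ at $0$ and total mass at most $1+C/A$. The negative part has the same total mass and no atom at $0$. Normalizing them gives two laws with the same first $m$ moments.

Draw an integer $h$ from the first or the second law, and set a uniformly chosen subset of $h$ coordinates equal to $1$. This defines $\pi_0$ and $\pi_1$. The probability that $i\le m$ given coordinates all equal $1$ is $\E\binom hi/\binom Ni$, which is the same under both. By inclusion--exclusion, the marginals agree.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:neg}]
We build a random support from a cube and successive generations of small islands. Fix a small $\rho=\rho(d)\le1/10$, to be chosen in Step 3.

\medskip\noindent\emph{Step 1: one island.}
For large $t$, put
\[
L=\log t,\quad b=\lceil\log\log L\rceil,\quad s=b^2/L,\quad m=\lceil L/\log L\rceil,\quad N=b^2m^2.
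\]
Because $d\ge5$,
\begin{equation}\label{room}
b^2Ns^{(d-1)/2}\le b^2Ns^2\le4b^8/(\log L)^2\longrightarrow0.
\end{equation}
Let $U=\B(0,\rho)$ and $U'=\B(e_1,\rho)\cap\B(0,1)$, where $e_1$ is a unit vector. Take a maximal $h$-separated subset of $\partial U$, with $h=\sqrt{\rho s}/4$. It has at most $Cs^{-(d-1)/2}$ points. Within distance $h/4$ of each of them, choose a \emph{cluster} of $N$ \emph{sites} on $\partial U$, at mutual distances at least $3s$. There is room for $cs^{-(d-1)/2}$ sites, so this is possible by \eqref{room}.

The \emph{bump} at a site $y$ is $\B(y,s)$. An \emph{island of type} $\chi\in\{0,1\}$ is the union of $U$, $U'$ and a random family of bumps. The family is drawn independently in each cluster from the law $\pi_\chi$ of Lemma \ref{lem:dual}, with $A=b^2$. We will use the identity
\begin{equation}\label{cosine}
|z-y|^2=(|z|+\rho)^2-\frac{|z|}\rho\Big|y+\frac{\rho z}{|z|}\Big|^2,\qquad y\in\partial U,\ z\in U'.
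\end{equation}

\medskip\noindent\emph{Step 2: the support.}
Define $r$ by $tr^d\mu(U\cup U')=L/2$, and put $J=\lfloor\sqrt t/b\rfloor$. A \emph{generation of type $\chi$} consists of $J$ independent islands of type $\chi$, scaled by $r$. Their origins are placed at fixed points of $\{-5r\}\times[0,1]^{d-1}$, at least $10r$ apart. This is possible since $J=o(r^{1-d})$.

Take $t_1$ large and $t_{k+1}=t_k^2$, and let $\chi_1,\chi_2,\dots$ be independent fair bits. Let $S$ be the union of $[0,1]^d$ and independent generations with parameters $t_k$ and types $\chi_k$. The islands accumulate only on a face of the cube, so $S$ is compact. Generations $k,k+1,\dots$ have total volume at most $CL_k/\sqrt{t_k}$, so $1\le\mu(S)\le2$.

We have $\mu(S\cap\B(x,\eps))\ge c\eps^d$ for all $x\in S$ and $\eps\le1$. This is clear for $x$ in the cube. For $x$ in an island and $\eps>12r$, use the cube, which is within $6r$ of $x$. For $\eps\le12r$, use the copy of $U$ or $U'$, unless $x$ lies in a bump and $\eps\le4sr$, in which case use that bump. Thus the uniform distribution on $S$ belongs to $\mathcal P_d(K)$, with the same $K$ for every realization.

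\medskip\noindent\emph{Step 3: the type determines the coverage probability.}
Consider generation $k$, dropping the index from its parameters, and put $u_k=(1+\rho)r$. Given $S$, let $\eta$ be a Poisson process of intensity $t$ on $S$. Call a set \emph{covered} if it lies in $\B(\eta,u_k)$. Limits are taken as $k\to\infty$.

The cube and the earlier generations are unions of convex pieces of diameter at least $r$. Each piece contains a ball whose radius is a fixed fraction of its diameter, and this fraction does not depend on $\rho$. By an $r/4$-net argument, all these pieces lie in $\B(\eta,r/2)$ except with probability $Cr^{-d}\exp(-c_dtr^d)$, where $c_d$ does not depend on $\rho$. Since $tr^d\ge L/(4\omega_d\rho^d)$, this tends to zero if $\rho$ is small enough. The later generations lie within $r/2$ of the cube. So everything outside generation $k$ is covered with probability tending to one.

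An island of generation $k$ is more than $2r$ away from the rest of $S$, so only its own points can cover it. We describe these islands in the coordinates of Step 1.

\smallskip
\emph{Type 1.} Suppose that an island contains exactly one point $z$ of $\eta$, with $z\in U'$ and $|z|\ge1-s/2$. Every cluster has a bump, so there is a bump whose site $y$ is within $2h$ of $-\rho z/|z|$. By \eqref{cosine}, $|z-y|\ge|z|+\rho-s/4$. The far end of this bump is at distance at least $1+\rho+s/4$ from $z$, so the island is not covered.

The expected number of points in the bumps of one island is at most
\[
CL\,s^{-(d-1)/2}Ns^d=Cb^2Ns^{(d-1)/2},
\]
which tends to zero by \eqref{room}. The event just described therefore has probability at least $cLs\,t^{-1/2}=cb^2t^{-1/2}$. By independence, all $J$ islands are covered with probability at most $e^{-cb}\to0$.

\smallskip
\emph{Type 0.} One point in $U$ covers the whole island, and one point in $U'$ covers $U\cup U'$. So if an island is not covered, there are two possibilities. The first is that $U\cup U'$ is empty, which has probability $t^{-1/2}$. The second is that $U\cup U'$ contains points and, for some cluster that has a bump, all of them lie in
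\[
Z=\{z\in U':|z-y|>1+\rho-s\text{ for some site $y$ of that cluster}\}.
\]
By \eqref{cosine}, such a $z$ has $|z|>1-s$, and its direction lies in a fixed cap of radius $C\sqrt s$. Thus $\mu(Z)\le Cs^{(d+1)/2}$. For a given cluster with a bump, the second possibility has probability
\[
t^{-1/2}\big(e^{tr^d\mu(Z)}-1\big)\le Ct^{-1/2}Ls^{(d+1)/2}.
\]
Each cluster has a bump with probability at most $C/b^2$. Averaging over $S$ as well, the expected number of uncovered islands is at most
\[
Jt^{-1/2}(1+CLs/b^2)\le C/b\longrightarrow0.
\]

\smallskip
Let $v_k$ be the total volume of the cube and the generations before $k$, and put $n_k=\lfloor tv_k\rfloor$. Given $S$, the number of points of $\eta$ differs from $n_k$ by at most $CL\sqrt t$ in mean. Since $u_k^dL\sqrt t\to0$, the second inequality of Lemma \ref{lem:anti} transfers both conclusions to samples of size $n_k$:
\begin{equation}\label{separate}
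F_{n_k}(u_k)-(1-\chi_k)\longrightarrow0\quad\text{in probability with respect to the random set }S.
\end{equation}

\medskip\noindent\emph{Step 4: the type cannot be detected.}
Condition on all generations other than the $k$th. This fixes $n_k$. Consider a Poisson process of intensity $2t$ on $S$. We couple its laws under the two types, one cluster at a time.

Within a cluster, first generate points in all $N$ disjoint sets $\B(y,s)\setminus U$, scaled by $r$. Then keep those whose bump is present. The expected number generated is at most $CNLs^d\le CLs^3\le1/L$. So more than $m$ points are generated with probability at most $L^{-m}\le1/t$. If at most $m$ are generated, the outcome depends on at most $m$ bump indicators. By Lemma \ref{lem:dual}, it then has the same law under both types.

There are at most $\sqrt t\,L^d$ clusters in the generation. Hence the total variation distance between the two laws of the process tends to zero. With probability tending to one, the process has at least $n_k$ points. Selecting $n_k$ of them in random order gives an i.i.d.\ uniform sample on $S$. Any rule based on such a sample therefore guesses $\chi_k$ correctly with probability at most $1/2+o(1)$.

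\medskip\noindent\emph{Step 5: conclusion.}
Guess that $\chi_k=1$ exactly when $\hat r_{n_k}>u_k$. This guess is correct whenever
\[
F_{n_k}(\hat r_{n_k})\in[\alpha,1-\alpha]\quad\text{and}\quad|F_{n_k}(u_k)-(1-\chi_k)|<\alpha.
\]
Let $e_k(S)$ be the conditional probability, given $S$, that $F_{n_k}(\hat r_{n_k})\notin[\alpha,1-\alpha]$. By \eqref{separate} and Step 4, $\liminf_k\E e_k(S)\ge1/2$. The reverse Fatou lemma gives $\E\limsup_ke_k(S)\ge1/2$. So some realization $S$ has $\limsup_ke_k(S)\ge1/2$, which proves the first assertion.

Finally, suppose that an estimator $\hat F_n$ were consistent in the uniform norm for every such $S$. Let $\hat r_n$ be the first non-negative rational, in a fixed enumeration, with $|\hat F_n(\hat r_n)-1/2|<1/8$, or $0$ if there is none. Since $F_n$ is continuous, $\PP(F_n(\hat r_n)\in[1/4,3/4])\to1$ for every such $S$. This contradicts the first assertion.
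\end{proof}

\end{document}
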